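# Limits of solution paths for local graph clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ1-regularized PageRank method returns a cluster around a seed node. It has a teleportation parameter $\alpha$ and a regularization parameter $\rho$. Ha, Fountoulakis and Mahoney proved that its solution path in $\rho$ is monotone, so that one path holds at most $n+1$ clusters on a graph with $n$ nodes. They left the selection of $\alpha$ open. We show that their result has no analogue for the two parameters together. The largest possible number of clusters is exactly $2^{n-2}+2$ on weighted graphs, and it is $2^{\Theta(n)}$ on simple unweighted graphs. Moreover, an unweighted graph can make the method evaluate any circuit with input $\alpha$. As a consequence, it is NP-hard to decide whether some parameters give conductance at most $n^{-1/4}$ and F1 score at least $1-n^{-1/4}$, or all parameters give conductance at least $1-n^{-1/4}$ and F1 score at most $n^{-1/4}$. Finally, learning both parameters takes $\Theta(n)$ labelled instances, although $O(\log n)$ suffice for either one alone.

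**Keywords:** local graph clustering, PageRank, solution path, parameter selection, lower bounds.

## 1 Introduction

Anyone who runs a local graph clustering method has to set its parameters. A common approach is to compute the clusters that the method can return and to keep the best one. From an algorithmic perspective, this requires a list of candidates that is short or easy to search. From a statistical perspective, the same list governs how many examples are needed to learn good parameters.

For ℓ1-regularized PageRank (Fountoulakis et al., 2019), Ha et al. (2021) settled this matter for the regularization parameter $\rho$. They proved that a node never leaves the cluster as $\rho$ decreases, and they used this to trace the whole path with a stagewise algorithm. In simulations they selected the cluster on the path with the smallest conductance or the largest F1 score. They reported that performance varied little with the teleportation parameter $\alpha$, and they left its optimal choice as an open question.

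In this paper, we determine how far the path approach extends. There is reason to expect that it does, because the cluster is monotone in $\alpha$ as well. We show instead that a single graph can have a quarter of all its node sets as outputs, and we find the exact maximum. We then show that the quality of the best cluster on the path can depend on $\alpha$ through an arbitrary circuit. This gives a computational lower bound for selecting $\alpha$ and a tight statistical lower bound for learning it. On the positive side, a grid in $\alpha$ finds every cluster that persists over a sufficiently long range of $\rho$.

### 1.1 Literature review

Local clustering by PageRank goes back to Andersen et al. (2006). Their analysis, and that of Zhu et al. (2013), prescribes $\alpha$ from properties of the target cluster and gives approximation guarantees. Recent work has accelerated the solution of the regularized problem at fixed parameters (Martínez-Rubio et al., 2023; Cui et al., 2026). Gleich and Kloster (2016) computed seeded PageRank paths in the accuracy parameter and suggested studying paths in $\alpha$. Bressan and Peserico (2010) showed that, without regularization, small changes of $\alpha$ can put the top nodes of a directed graph in every order.

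Exponentially long paths are known for complementarity problems (Murty, 1978), support vector machines (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012). Closest to our count is the work of Allman et al. (2022), who showed that monotone minimum cut problems with two parameters can have exponentially many solutions. Learning parameters from sample instances was formalized by Gupta and Roughgarden (2017). It has been studied for the elastic net by Balcan et al. (2023) and for label propagation by Du et al. (2025).

Our constructions borrow three ideas. The triangular system in Appendix B.1 is essentially Murty's. Hiding a signed system in a monotone one by adding a uniform interaction is in the spirit of Smale (1976). Iterating a tent map to produce exponentially many patterns is standard; see Telgarsky (2016).

### 1.2 Notation

Graphs are connected and undirected, with no loops and with positive edge weights. The node set $V$ has $n$ elements, $A$ is the adjacency matrix, and $D$ is the diagonal matrix of the degrees $d_i$. For $S\subseteq V$, let $\mathrm{Vol}(S)=\sum_{i\in S}d_i$, and let $\mathrm{Cut}(S)$ be the weight of the edges leaving $S$. For a nonempty target cluster $K$, define
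$$
\mathrm{Cond}(S)=\frac{\mathrm{Cut}(S)}{\min\{\mathrm{Vol}(S),\mathrm{Vol}(S^c)\}},\qquad 
\mathrm{F1}(S)=\frac{2\,\mathrm{Vol}(S\cap K)}{\mathrm{Vol}(S)+\mathrm{Vol}(K)},
$$
with $\mathrm{Cond}(\emptyset)=\mathrm{Cond}(V)=1$. We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $\mathrm{clip}(x)=x_+-(x-1)_+$.

## 2 Local graph clustering with two parameters

### 2.1 Background on ℓ1-regularized PageRank

We use the formulation of Ha et al. (2021).

**Definition 1 (ℓ1-regularized PageRank).** For a seed node $s$, $\alpha\in(0,1)$ and $\rho>0$, let
$$
\hat x=\arg\min_x\Big\{\tfrac12x^\top Qx-\alpha x_s+\rho\alpha\|Dx\|_1\Big\},\qquad Q=\alpha D+\tfrac{1-\alpha}{2}(D-A).
$$
The *output cluster* $S(\alpha,\rho)$ is the support of $\hat x$.

It is convenient to change variables to
$$
\lambda=\frac{1+\alpha}{1-\alpha}>1,\qquad \mu=\frac1\rho,\qquad z=\frac{1-\alpha}{2\alpha\rho}\,\hat x .
$$
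We call $e_i(z)=(Az)_i-d_i+\mu\mathbf 1\{i=s\}$ the *excess* of node $i$.

### 2.2 Properties

The first lemma restates the optimality condition and the monotonicity in $\rho$ from Ha et al. (2021), and adds monotonicity in $\alpha$. All lemmas are proved in Appendix C.

**Lemma 2 (Fixed-point form).** *The vector $z$ is the unique solution of*
$$
\lambda d_iz_i=(e_i(z))_+\qquad(i\in V).\tag{1}
$$
*It is continuous in $(\lambda,\mu)$, non-increasing in $\lambda$ and non-decreasing in $\mu$. It vanishes for $\mu\le d_s$. For $\mu\ge d_s$, the coordinate $z_s$ is strictly increasing and unbounded in $\mu$.*

*For a set $U\ni s$, there is likewise a unique vector that vanishes outside $U$ and satisfies (1) on $U$. This reduced solution has the same properties.*

Thus the clusters are nested when either parameter is fixed, and there are at most $n+1$ of them. The next lemma lets us ignore the equation at the seed.

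**Lemma 3 (The seed value is a free parameter).** *If a vector $z$ has $z_s>0$ and satisfies (1) at every $i\ne s$, then it satisfies (1) everywhere for some $\mu>0$.*

## 3 Lower bounds for parameter selection

The theorems are proved in Appendix B.

### 3.1 Exact number of output clusters

**Theorem 4 (Worst-case number of clusters).** *Let $n\ge3$. On any weighted graph with $n$ nodes and any seed, $S(\alpha,\rho)$ takes at most $2^{n-2}+2$ values.*

*This bound is attained. For every nonempty open interval $I\subseteq(0,1)$, there is a weighted graph with $n$ nodes, a seed $s$ and a node $a\neq s$ with the following property. Each of $\emptyset$, $\{s\}$ and the $2^{n-2}$ sets containing $\{s,a\}$ equals $S(\alpha,\rho)$ for some $\alpha\in I$ and $\rho>0$.*

A path contains at most one cluster of each size. Seeing every cluster of this graph therefore takes $\Omega(2^n/\sqrt n)$ exact paths in $\rho$.

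The idea of the proof is as follows. In (1), a node can only help its neighbors, which is why the path is monotone. Now join a group of nodes by weights $C+B_{ij}$, where $C$ is a constant and $B$ is a smaller matrix with entries of either sign. The constant part adds a common amount to the excess of every node in the group, and so does the seed. We spend $\rho$ on making the common term zero. What remains is a system with signed weights $B$, and $\alpha$ is still free to serve as its input.

### 3.2 Simulation of circuits by unweighted graphs

The graph in Theorem 4 has finely tuned weights. We next show that weights are unnecessary and that the signed system can be programmed.

**Definition 5 (Circuits and runs).** A *circuit* has an input node $0$ in layer $0$, followed by nonempty layers of gates. Each gate $g$ has an integer bias $b_g$ and integer weights $w_{gh}$, where $h$ ranges over the previous layer. The *weight* of the circuit is the maximum over layers of $\sum_g(1+|b_g|+\sum_h|w_{gh}|)$. An *$\eta$-run at $t$* is a real vector $y$ with
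$$
|y_0-t|\le\eta,\qquad \Big|y_g-\mathrm{clip}\Big(b_g+\sum_hw_{gh}y_h\Big)\Big|\le\eta\quad\text{for every gate }g.
$$

**Definition 6 (Good and bad clusters).** Given a target $K\ni s$, a set $S$ is

- *$\eta$-good* if $K\subseteq S$, $\mathrm{Vol}(S\setminus K)\le\eta\mathrm{Vol}(K)$ and $\mathrm{Cond}(S)\le\eta$;
- *$\eta$-bad* if $\mathrm{F1}(S)\le\eta$, $\mathrm{Cond}(S)\ge1-\eta$, and either $S\cap K\subseteq\{s\}$ or $\mathrm{Vol}(S\setminus K)\ge\mathrm{Vol}(K)/\eta$.

An $\eta$-good set has F1 score at least $1-\eta$.

**Theorem 7 (Simulation).** *There is an absolute integer constant $c_1\ge1$ with the following property. Take a circuit with $\Gamma$ gates and weight $W$, and let $1/\eta$ be a positive integer. Then there exist*

- *a continuous map $\alpha\mapsto y(\alpha)$ on $(0,1)$, where $y(\alpha)$ is an $\eta$-run at $\frac{1-\alpha}{1+\alpha}$,*
- *a function $\rho^\star(\alpha)>0$, and*
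- *for each gate $g$, a simple unweighted graph $G_g$ with a seed $s$ and a target clique $K\ni s$ of conductance at most $\eta$,*

*such that the following hold in $G_g$ for every $\alpha$.*

*(a) If $y_g(\alpha)>1/2$, then $S(\alpha,\rho)$ is $\eta$-good for all $\rho<\rho^\star(\alpha)$ close enough to $\rho^\star(\alpha)$.*

*(b) If $y_g(\alpha)\le1/2$, then $S(\alpha,\rho)$ is $\eta$-bad for every $\rho>0$.*

*Each $G_g$ has at most $c_1W^2\Gamma/\eta^3$ nodes and can be built in time polynomial in this bound.*

### 3.3 Hardness of selecting the parameters

**Theorem 8 (Inapproximability).** *Given a simple unweighted graph with $n$ nodes, a seed $s$ and a target clique $K\ni s$, it is NP-hard to distinguish between the following cases.*

1. *$S(\alpha,\rho)$ is $n^{-1/4}$-good for some $\alpha\in[0.1,0.9]$ and $\rho>0$.*
2. *$S(\alpha,\rho)$ is $n^{-1/4}$-bad for all $\alpha\in(0,1)$ and $\rho>0$.*

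Hence, unless P = NP, neither the smallest conductance nor the largest F1 score of an output cluster can be approximated in polynomial time within any constant factor. The same holds for the smallest volume of false positives subject to full recovery, which is the quantity bounded by Ha et al. (2021). The conductance statement does not involve $K$.

### 3.4 Sample complexity of learning the parameters

An *instance* is a triple $(G,s,K)$. A *tuning rule* sees $M$ independent instances from an unknown distribution and returns a pair $(\alpha,\rho)$. Its *regret* is the best expected F1 score of a fixed pair minus the expected F1 score of the returned pair on a fresh instance.

**Theorem 9 (Sample complexity).** *Consider distributions on instances with at most $n$ nodes.*

*(a) Maximizing the empirical F1 score has regret $O\big(\sqrt{(n+\log M)/M}\big)$. If one parameter is fixed and only the other is tuned, the regret is $O\big(\sqrt{\log(nM)/M}\big)$.*

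*(b) There is a constant $c_2>0$ such that, for large $n$ and $M\le c_2n$, every tuning rule has regret at least $1/5$ for some distribution on simple unweighted graphs. This holds even if the rule returns only $\alpha$ and is then given the best $\rho$ for each test instance.*

So a small constant regret costs $\Theta(n)$ instances for two parameters and $O(\log n)$ for one. The same construction gives an unweighted version of Theorem 4.

**Corollary 10 (Unweighted graphs).** *There are simple unweighted graphs with at most $n$ nodes and $2^{\Omega(n)}$ output clusters from one seed.*

### 3.5 Comparison with existing results

The exponential paths of Mairal and Yu (2012) and Gärtner et al. (2012) need variables that enter and leave repeatedly, which Lemma 2 forbids in each parameter. Allman et al. (2022) do obtain exponential growth under monotonicity, but they are free to design how the capacities depend on the parameters. Here that dependence is fixed, and only the graph can be chosen.

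The exponential growth needs the ℓ1 penalty. Without it, the solution is proportional to a column of $(\lambda D-A)^{-1}$. Two of its coordinates are then identical or cross fewer than $n$ times, so only $O(n^3)$ rankings occur as $\alpha$ varies. In particular, examples such as those of Bressan and Peserico (2010) have only polynomially many rankings in the size of the graph.

Du et al. (2025) proved that label propagation with one parameter has pseudo-dimension $\Theta(\log n)$. For the elastic net with general design matrices, Balcan et al. (2023) proved that it is linear in the number of features. Our upper bound in Theorem 9(a) follows their counting of active sets. The new part is the lower bound, which holds with a constant gap for PageRank on unweighted graphs.

Our results are worst-case statements about the support, which is the estimator analyzed by Ha et al. (2021). They do not conflict with the guarantees under their local random model. We do not prove hardness for sweep-cut rounding or for the push algorithm of Andersen et al. (2006). Note, however, that a bad support contains no target node besides the seed unless its volume is at least $\mathrm{Vol}(K)/\eta$.

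## 4 Stable clusters and grid search

A small change in $\alpha$ can be absorbed by a change in $\rho$.

**Theorem 11 (Interlacing).** *Suppose that all degrees are at least $1$, and let $0<\delta<1$. If*
$$
\frac{\alpha}{1-\alpha}\le\frac{\alpha'}{1-\alpha'}\le(1+\delta\rho)\frac{\alpha}{1-\alpha},
$$
*then $S(\alpha,\rho)\subseteq S(\alpha',(1-\delta)\rho)\subseteq S(\alpha,(1-\delta)\rho)$.*

Call $S(\alpha,\rho)$ *$\delta$-stable* if it equals $S(\alpha,(1-\delta)\rho)$. Fix $\rho_0\in(0,1]$. By Theorem 11, the paths at $O(1/(\delta\rho_0))$ fixed values of $\alpha$ contain every $\delta$-stable cluster with $\alpha\in[0.1,0.9]$ and $\rho\ge\rho_0$. This number does not depend on the graph.

## 5 Conclusion

We have shown that monotonicity in each parameter of ℓ1-regularized PageRank places almost no limit on the clusters produced by the two together. In the worst case, the best teleportation parameter is hard to find and expensive to learn. Path algorithms still find all stable clusters, which suggests making stability part of the selection rule. The number of output clusters under the local random model, and the complexity of tuning with sweep-cut rounding, remain open.

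## Appendix A. Some auxiliary lemmas

We use the following equivalence, valid for $p>0$ and $c\ge0$:
$$
px=(q-cx)_+\iff(p+c)x=q_+ .\tag{2}
$$

### A.1 The graph of a circuit

Fix a circuit and $\eta$ as in Theorem 7.

**Cells.** Layer $0$ has two *cells*, $u_0$ and $v_0$. Layer $\ell\ge1$ has a cell $u_\ell$ and two cells $g^+,g^-$ for each of its gates $g$. The number $\nu$ of cells satisfies $5\le\nu\le5\Gamma$. For a vector $z$ indexed by cells, write $z[g]=z_{g^+}-z_{g^-}$ and $z[0]=z_{v_0}$. To the cells of layer $\ell\ge1$ we attach the linear forms
$$
f_{u_\ell}=z_{u_{\ell-1}},\qquad f_{g^+}=b_gz_{u_{\ell-1}}+\sum_hw_{gh}z[h],\qquad f_{g^-}=f_{g^+}-z_{u_{\ell-1}}.
$$
For $i$ in layer $\ell-1$ and $j$ in layer $\ell$, let $B_{ij}=B_{ji}$ be the coefficient of $z_i$ in $f_j$. All other entries of $B$ are zero. The absolute values of the coefficients in one layer sum to at most $4W$, so
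$$
\sum_i|B_{ij}|\le C:=8W\quad\text{for every cell }j.
$$
For the chosen gate $g$, in layer $\ell$, define the vector $r$ by $r^\top z=z_{u_\ell}-2z[g]$. Then $|r_j|\le2$ and $\sum_jr_j=1$.

**Nodes.** Put
$$
R=8/\eta,\qquad N=20RC,\qquad d=300R^2C^2\nu .
$$
The graph $G_g$ has a seed $s$, a *block* $F_j$ of $N$ nodes for each cell $j$, and $N$ *relay* nodes. Together these form the *core* $U$. There are three further sets $K'$, $H$ and $Z$, of sizes $d-C\nu$, $Rd$ and $d-C\nu-2$. The target is $K=K'\cup\{s\}$. The set $H$ will compete with $K'$ to enter the support first.

**Edges.**

1. Join $s$ to every other node outside $Z$.
2. Join the relays to $F_{v_0}$ by a perfect matching.
3. For $i\ne j$, join $F_i$ and $F_j$ by a $(C+B_{ij})$-regular bipartite graph.
4. Make $K'$ a clique, and join every node of $H$ to every node of $Z$.
5. For each $j$, join each node of $K'$ to $C$ nodes of $F_j$, and each node of $H$ to $C+r_j$ nodes of $F_j$. Take the endpoints in $F_j$ in cyclic order.
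6. Join each block node to enough nodes of $Z$ to make its degree $d$, except that the nodes of $F_{u_0}$ get degree $2d/3$.

Steps 2 and 3 use the same choices for every $g$.

**Lemma 12 (Sizes).** *Each block node has at most $d/10$ neighbors outside $Z$, and step 6 is possible. The nodes of $K'\cup H$ have degree $d$. The subgraph on $U$ and the degrees of its nodes do not depend on $g$. Moreover,*
$$
|U|\le\frac d{60R},\qquad |Z|\ge d-\frac d{60R},\qquad \mathrm{Vol}(U)\le\frac{d^2}{30R},\qquad \frac{d^2}2\le\mathrm{Vol}(K)\le2d^2 .
$$

### A.2 ℓ1-regularized PageRank restricted to the core

Let $\bar z$ be the reduced solution on $U$. By Lemma 12, it does not depend on $g$.

**Lemma 13 (Barrier).** *Let $z$ be the solution on $G_g$ or the reduced solution $\bar z$. If $z_s\le d$, then $z\le1$ on the blocks and $z=0$ on $Z$.*

The reduced solution is constant on each block and on the relays, because the iteration in Appendix C.1 preserves this property. We write $\bar z_j$ for its value on $F_j$ and set
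$$
\xi=\bar z_s+C\sum_j\bar z_j-d,\qquad \xi'=\bar z_s+\sum_j(C+r_j)\bar z_j-d,
$$
where the sums run over cells. At $\bar z$, every node of $K'$ has excess $\xi$ and every node of $H$ has excess $\xi'$.

By Lemma 2, both quantities equal $-d$ for $\mu\le d_s$ and then increase strictly and continuously to infinity. Let $\mu^\star(\lambda)$ and $\mu'(\lambda)$ be their respective zeros. Joint continuity and strict monotonicity make $\mu^\star$ continuous in $\lambda$.

**Lemma 14 (The core runs the circuit).** *At $\mu=\mu^\star(\lambda)$, every $\bar z_{u_\ell}$ is positive. The numbers $y_h=\bar z[h]/\bar z_{u_\ell}$, for $h$ in layer $\ell\ge0$, form an $\eta$-run at $1/\lambda$.*

### A.3 Extracting bits and counting clusters

Let $\mathcal C_m$ be the circuit with a gate $x_i$ in layer $2i-1$ and gates $p_i,q_i,\beta_i^0,\beta_i^1$ in layer $2i$, for $i\in[m]$. Identifying gates with their values, we define
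$$
x_1=\mathrm{clip}(y_0),\quad p_i=\mathrm{clip}(5x_i-1),\quad q_i=\mathrm{clip}(5x_i-3),\quad x_{i+1}=\mathrm{clip}(p_i-q_i),
$$
$$
\beta_i^0=\mathrm{clip}(5-10x_i),\qquad\beta_i^1=\mathrm{clip}(10x_i-5).
$$
This circuit has $5m$ gates and weight $48$. In an $\eta$-run, a gate is *low* if its value is at most $\eta$, and *high* if its value is at least $1-\eta$.

**Lemma 15 (Bit extraction).** *Let $\eta\le1/200$.*

*(a) In every $\eta$-run of $\mathcal C_m$ and for every $i$, at least one of $\beta_i^0,\beta_i^1$ is low.*

*(b) Let $y(\alpha)$ be a continuous family of $\eta$-runs at $\frac{1-\alpha}{1+\alpha}$. For every $\sigma\in\{0,1\}^m$, there is $\alpha_\sigma\in[0.1,0.9]$ at which all the gates $\beta_i^{\sigma_i}$ are high.*

**Lemma 16 (Counting).** *Take $M$ seeded graphs, each with at most $n$ nodes and at most $\Sigma$ output clusters. As $(\alpha,\rho)$ varies, the $M$-tuple of their output clusters takes at most $(4\mathrm en^2M\Sigma)^2$ values.*

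## Appendix B. Proofs of theorems

### B.1 Proof of Theorem 4

**Upper bound.** By Lemma 2, every nonempty output contains $s$. Let $a\ne s$ maximize $A_{as}/d_a$. Suppose the output contains a node other than $s$, and let $i\ne s$ have the largest value $z_i$. Then
$$
\lambda z_i=\frac{(Az)_i}{d_i}-1\le\frac{A_{is}}{d_i}z_s+z_i-1 .
$$
Hence $(A_{as}/d_a)z_s\ge(A_{is}/d_i)z_s>1$, and $a$ has positive excess. So every output other than $\emptyset$ and $\{s\}$ contains $\{s,a\}$.

**Lower bound.** The set $\emptyset$ occurs for every $\alpha$ by Lemma 2. So does $\{s\}$, by Lemma 3 applied to its indicator vector. For the other sets, let $m=n-2$ and $V=\{s,a\}\cup[m]$. Let $\lambda_0$ correspond to a point of $I$, and put $c=1/(2m)$ and $\Lambda_0=\lambda_0+c$. Below, $i$ and $j$ range over $[m]$. We choose a small $\omega>0$ and then a small $\varepsilon>0$.

*Step 1: the graph.* Set $B_{ij}=-2\Lambda_0\omega^{|i-j|}$ for $i\ne j$, $B_{jj}=0$, and $b_j=(1-2^{1-j})\omega^j$. Let $d_j$ be the root near $1$ of
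$$
c(d_j^2-d_j)=\omega^j+\sum_iB_{ij},\tag{3}
$$
and put $\theta=1+c-c\sum_id_i$. As $\omega\to0$, we have $d_j\to1$ and $\theta\to\frac12+c\le1$. Let $p_s,p_a$ solve
$$
\tfrac\theta2(p_s+p_a)=1,\qquad\lambda_0p_a=\tfrac34p_s-1 .
$$
For small $\omega$, we get $p_a=(\frac3{2\theta}-1)/(\lambda_0+\frac34)>0$ and $p_s-p_a>1$. Thus $\kappa=p_a/(p_s-p_a)$ stays bounded. Define the weights
$$
A_{ij}=cd_id_j+B_{ij}\quad(i\ne j),\qquad A_{js}=\tfrac\theta2d_j-\kappa\omega^j+\varepsilon b_j,
$$
$$
A_{ja}=\tfrac\theta2d_j+(1+\kappa)\omega^j-\varepsilon b_j,\qquad A_{as}=3\sum_jA_{ja}.
$$
They are positive for small $\omega$ and $\varepsilon$. By (3), $\sum_{i\ne j}A_{ij}=(1-\theta)d_j-\omega^j$, so node $j$ does have degree $d_j$. Also $A_{as}/d_a=3/4$.

*Step 2: a signed system with every support.* For a real input $t$, consider
$$
(\lambda d_j+cd_j^2)\,y_j=\big(\omega^jt+b_j+(By)_j\big)_+ .\tag{4}
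$$
Substituting $y_j=\omega^jv_j/\Lambda_0$ gives
$$
\frac{\lambda d_j+cd_j^2}{\Lambda_0}\,v_j=\Big(t+1-2^{1-j}-2\sum_{i<j}v_i-2\sum_{i>j}\omega^{2(i-j)}v_i\Big)_+ .\tag{5}
$$
At $(\omega,\lambda)=(0,\lambda_0)$, this says that $v_j=(g_j)_+$, where
$$
g_1=t,\qquad g_{j+1}=g_j+2^{-j}-2(g_j)_+=2^{-j}-|g_j| .
$$
Fix $T\subseteq[m]$, and let $\sigma_j$ be $1$ on $T$ and $-1$ elsewhere. Define $g_m=\sigma_m2^{-m}$ and, going backwards, $g_j=\sigma_j(2^{-j}-g_{j+1})$. By induction, $0<\sigma_jg_j<2^{1-j}$. So for $t=g_1$, the argument of the positive part in (5) is strictly positive on $T$ and strictly negative elsewhere.

Keep this $t$. Set $v_j=0$ outside $T$, and drop the positive part in the equations indexed by $T$. The resulting linear system has coefficients that are continuous in $(\omega,\lambda)$, and its matrix at $(0,\lambda_0)$ is unit lower triangular. Its solution is therefore continuous nearby, and the strict inequalities persist.

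There are finitely many sets $T$. We can thus fix one $\omega>0$ and one compact interval $J$, with $\lambda_0$ in its interior, such that for each $T$ and its input $t$, system (4) has a solution $y(\lambda)$ with support $T$ that is continuous on $J$. We take $J$ small enough to correspond to values $\alpha\in I$.

*Step 3: back to PageRank.* For $\lambda\in J$, define
$$
z_j=\varepsilon hy_j(\lambda),\qquad z_a=(\kappa+\varepsilon t)h,\qquad z_s=z_a+h,
$$
where
$$
1/h=\theta\big(\kappa+\tfrac12+\varepsilon t\big)+\varepsilon c\sum_id_iy_i(\lambda).
$$
As $\varepsilon\to0$, we have $h\to p_s-p_a$, $(z_s,z_a)\to(p_s,p_a)$ and $z_j\to0$, uniformly on $J$. Expanding the weights gives
$$
e_j(z)=d_j\Big[\tfrac\theta2(z_s+z_a)+c\sum_id_iz_i-1\Big]+\varepsilon h\big(\omega^jt+b_j+(By)_j\big)-cd_j^2z_j .
$$
The bracket vanishes by the choice of $h$. By (2) and (4), equation (1) holds at every $j\in[m]$.

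It remains to treat node $a$. The function $\Psi(\lambda)=e_a(z)/(d_az_a)$ is continuous on $J$. As $\varepsilon\to0$, it tends uniformly to $(\frac34p_s-1)/p_a=\lambda_0$. Fix $\varepsilon$ so small that, for every $T$, we have $h,z_a>0$ and $\Psi(J)\subseteq J$. Then $\Psi$ has a fixed point, and at that value of $\lambda$ equation (1) also holds at $a$. By Lemma 3, $z$ is the solution for some $\rho$. Its support is $\{s,a\}\cup T$. ∎

### B.2 Proof of Theorem 7

We use the graphs of Appendix A.1, which have at most $(R+3)d=O(W^2\Gamma/\eta^3)$ nodes. Let $y(\alpha)$ be the run of Lemma 14, and let $\rho^\star=1/\mu^\star$. Neither depends on $g$, and $y$ is continuous. At $\mu^\star$ we have
$$
\xi=0,\qquad\xi'=\bar z_{u_\ell}(1-2y_g),\tag{6}
$$
where $\ell$ is the layer of $g$.

For $\mu\le\mu^\star$ we have $\bar z_s\le d$. By Lemma 13, each node of $Z$ then has excess at most $-|H|$ at $\bar z$. So for $\mu\le\min\{\mu^\star,\mu'\}$, no node outside $U$ has positive excess, and $\bar z$ is the solution on $G_g$.

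**Part (a).** If $y_g>1/2$, then (6) gives $\mu^\star<\mu'$. At $\mu^\star$, the excess is zero on $K'$ and negative on $H\cup Z$. Increase $\mu$ slightly. The excess on $H\cup Z$ stays negative by continuity. The excess on $K'$ becomes positive, since $z_s$ increases strictly and no coordinate decreases. Hence $K\subseteq S\subseteq K\cup U$.

For any such set $S$, every edge leaving $S$ has an endpoint in $U$. Thus $\mathrm{Cut}(S)$ and $\mathrm{Vol}(S\setminus K)$ are at most $d^2/(30R)$. The sets $K$, $S$ and $S^c\supseteq H$ all have volume at least $d^2/2$, so $S$ is $\eta$-good. Taking $S=K$ also gives $\mathrm{Cond}(K)\le\eta$.

**Part (b).** If $y_g\le1/2$, then $\mu'\le\mu^\star$. For $\mu\le\mu'$ we have $S\subseteq U$. For $\mu>\mu'$, the argument just used shows that the excess on $H$ is positive, so $H\subseteq S$. The empty set is $\eta$-bad, and two cases remain.

*Suppose $\emptyset\ne S\subseteq U$.* Then $S\cap K=\{s\}$ and $\mathrm{F1}(S)\le2\mathrm{Vol}(U)/\mathrm{Vol}(K)\le\eta$. A core node other than a relay has at most a fraction $|U|/(2d/3)\le1/(40R)$ of its neighbors in $U$. Since $\mathrm{Vol}(S)\ge d_s\ge d$, the relays have total volume $2N\le|U|\le\mathrm{Vol}(S)/(60R)$. Hence $\mathrm{Cut}(S)\ge(1-\eta)\mathrm{Vol}(S)$.

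*Suppose $H\subseteq S$.* Then $\mathrm{Vol}(S\setminus K)\ge Rd^2\ge\mathrm{Vol}(K)/\eta$ and $\mathrm{F1}(S)\le4/R\le\eta$. If $S$ misses $Z$, then
$$
\mathrm{Cond}(S)\ge\frac{|H||Z|}{\mathrm{Vol}(H\cup K'\cup U)}\ge\frac{(R-1)d^2}{(R+2)d^2}\ge1-\eta .
$$
If $S$ meets $Z$, then $z_s>d$ by Lemma 13. Every neighbor of $s$ has degree at most $d$, so it has positive excess. Thus $S^c$ lies in the independent set $Z$, and $\mathrm{Cond}(S)=1$. ∎

### B.3 Proof of Theorem 8

We reduce from 3-SAT. Given a formula with $m$ variables and $k$ clauses, extend $\mathcal C_m$ as follows, regarding $\beta_i^v$ as the literal "variable $i$ equals $v$".

- Carry each literal to layer $2m$ by gates $\mathrm{clip}(3y-1)$.
- For each clause, add a gate $\mathrm{clip}(3(y_1+y_2+y_3)-1)$ on its three literals.
- Add an output gate $g=\mathrm{clip}(3\sum_cy_c-3k+2)$ on the clause gates.

Let the circuit have $\Gamma$ gates and weight $W$, and put $\eta=1/(c_1W^2\Gamma)$. Since $W\ge48$ and $\Gamma\ge k$, we have $\eta\le\min\{1/200,1/(3k)\}$.

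In an $\eta$-run, all gate values lie in $[-\eta,1+\eta]$. The carrying gates keep low values low and high values high. A clause gate is low if all its literals are low, because $9\eta-1\le0$. It is high if one literal is high, because $2-9\eta\ge1$. The output is high if all clause gates are high, because $2-3k\eta\ge1$. It is low if one clause gate is low, because $3k\eta-1\le0$.

If $\sigma$ satisfies the formula, then $g$ is high at the value $\alpha_\sigma$ of Lemma 15(b). Theorem 7(a) gives an $\eta$-good output of $G_g$.

Suppose the formula is unsatisfiable, and take any $\alpha$. By Lemma 15(a), there is an assignment $\sigma$ for which every $\beta_i^{1-\sigma_i}$ is low. Some clause is false under $\sigma$, so its gate is low, and so is $g$. By Theorem 7(b), every output is $\eta$-bad.

The graph has $n\le c_1W^2\Gamma/\eta^3=\eta^{-4}$ nodes. So the reduction takes polynomial time, and $\eta\le n^{-1/4}$. ∎

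### B.4 Proof of Theorem 9 and Corollary 10

**Part (a).** Suppose a class of $[0,1]$-valued functions takes at most $\Pi$ vectors of values on any $M$ points. Then empirical maximization has expected regret at most $2\sqrt{2\log\Pi/M}$, by symmetrization and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

For two parameters, Lemma 16 with $\Sigma=2^n$ gives $\log\Pi=O(n+\log M)$. For one parameter, the $M$ clusters grow together by Lemma 2. Their total size then determines them, and $\Pi\le nM+1$.

**Part (b).** Apply Theorem 7 to $\mathcal C_m$ with $\eta=1/200$. Let $X_{i,v}$ be the instance for the gate $\beta_i^v$. These instances have $O(m)$ nodes, so we may take $m=\Omega(n)$. For $\sigma\in\{0,1\}^m$, let $\mathcal D_\sigma$ be the distribution of $X_{i,\sigma_i}$ with $i$ uniform in $[m]$.

At $\alpha_\sigma$, a single $\rho$ slightly below $\rho^\star(\alpha_\sigma)$ gives a good output on all $m$ instances $X_{i,\sigma_i}$. So the best expected score under $\mathcal D_\sigma$ is at least $1-\eta$.

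Now draw $\sigma$ uniformly, and let $M\le m/2$. With probability at least $1/2$, the index $i$ of the test instance does not occur in the sample. In that case $\sigma_i$ is a fair bit independent of the returned $\alpha$. By Lemma 15(a) and Theorem 7(b), at least one of its two values gives score at most $\eta$ for every $\rho$. The expected score is therefore at most $3/4+\eta/4$. For some $\sigma$, the regret is at least $1/4-5\eta/4\ge1/5$.

**Corollary 10.** At the parameters chosen above for $\sigma$, the output on $X_{i,1}$ is good if $\sigma_i=1$ and bad if $\sigma_i=0$. The instances $X_{1,1},\dots,X_{m,1}$ thus have at least $2^m$ tuples of outputs. By Lemma 16, one of them has at least $2^{m/2}/(4\mathrm en^2m)=2^{\Omega(n)}$ output clusters. ∎

### B.5 Proof of Theorem 11

The second inclusion is monotonicity in $\alpha$. For the first, let $z$ be the solution at $(\alpha,\rho)$, and let $\lambda'$ correspond to $\alpha'$. Since $\lambda-1=2\alpha/(1-\alpha)$, we have $0\le\lambda'-\lambda\le\delta\rho(\lambda-1)$.

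Summing (1) over the support gives $(\lambda-1)\sum_id_iz_i\le\mu$. Hence $(\lambda'-\lambda)d_iz_i\le\delta\le\delta d_i$, and on the support,
$$
\lambda'd_iz_i\le(Az)_i-(1-\delta)d_i+\mu\mathbf 1\{i=s\}.
$$
So $z'=z/(1-\delta)$ satisfies $z'\le\Phi(z')$, where $\Phi$ is the map of Appendix C.1 at $(\lambda',\mu/(1-\delta))$. Iterating $\Phi$ shows that $z'$ lies below its fixed point. ∎

## Appendix C. Proofs of lemmas

### C.1 Proof of Lemma 2

The map $\Phi(z)_i=(e_i(z))_+/(\lambda d_i)$ preserves order and is a contraction with factor $1/\lambda$ in the maximum norm. So it has a unique fixed point, which is continuous in $(\lambda,\mu)$ and is the limit of the iterates from $0$. Monotonicity in the parameters passes from $\Phi$ to this limit.

At $x=\frac{2\alpha\rho}{1-\alpha}z$, the $i$th partial derivative of the smooth part of the objective is $\alpha\rho(\lambda d_iz_i-e_i(z)-d_i)$. At the fixed point, this equals $-\alpha\rho d_i$ if $z_i>0$ and lies in $[-\alpha\rho d_i,0]$ if $z_i=0$. So $x$ minimizes the strictly convex objective.

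If $\mu\le d_s$, then $\Phi(0)=0$. If $\mu\ge d_s$, then $\lambda d_sz_s=(Az)_s-d_s+\mu$, which is strictly increasing and unbounded in $\mu$. For the reduced solution, set $\Phi(z)_i=0$ outside $U$ and repeat the argument. ∎

### C.2 Proof of Lemma 3

The maximum of $z$ is positive. If it were attained at $i\ne s$, then (1) would give $\lambda z_i\le z_i-1$, which is impossible. So $(Az)_s\le d_sz_s$, and $\mu=\lambda d_sz_s-(Az)_s+d_s$ is positive. With this $\mu$, equation (1) holds at $s$. ∎

### C.3 Proof of Lemma 12

Recall that $R,C\ge8$. We have $|U|=1+N+N\nu\le40RC\nu\le d/(60R)$. Since $C\nu+2\le|U|$, the bound on $|Z|$ follows.

Step 5 puts $(d-C\nu)C+Rd(C+r_j)$ edges on $F_j$. This number lies between $\frac34RdC$ and $\frac{11}8RdC$. The loads of the $N$ nodes differ by at most one, so each receives between $d/30$ and $d/12$ of these edges. Including its core neighbors, a block node has between $d/30$ and $d/10$ neighbors before step 6. It then needs a positive number of edges, and at most $29d/30\le|Z|$.

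A node of $K'$ has degree $1+(|K'|-1)+C\nu=d$. A node of $H$ has degree $1+(C\nu+1)+|Z|=d$. The gate $g$ affects only steps 5 and 6, and after step 6 the degrees in $U$ are the same for every $g$.

Finally, $d\le d_s\le(R+2)d\le|U|d$, and all other core nodes have degree at most $d$. This gives $\mathrm{Vol}(U)\le2|U|d\le d^2/(30R)$. It also gives the bounds on $\mathrm{Vol}(K)=d_s+(d-C\nu)d$. ∎

### C.4 Proof of Lemma 13

Let $w$ equal $d$ at $s$, $d/2$ on the relays, $0$ on $Z$, and $1$ elsewhere. Then $e_i(w)\le d_iw_i$ for all $i\ne s$, as the following table shows.

| node $i$ | upper bound on $e_i(w)$ | $d_iw_i$ |
|---|---|---|
| in $Z$ | $0$ | $0$ |
| relay | $d-1$ | $d$ |
| in $K'\cup H$ | $d-1$ | $d$ |
| in $F_{u_0}$ | $d/3+d/10$ | $2d/3$ |
| in another block | $d/2+d/10$ | $d$ |

Suppose that $\Delta=\max_i(z_i-w_i)>0$, attained at $i$. Then $i\ne s$ and $z_i>0$, so
$$
\lambda d_iz_i=e_i(z)\le e_i(w)+d_i\Delta\le d_iz_i .
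$$
This contradicts $\lambda>1$. Hence $z\le w$. ∎

### C.5 Proof of Lemma 14

Write $z$ for $\bar z$, and $z_{\mathrm{rel}}$ for its value on the relays. Put $\Lambda=\lambda d+C$ and $\delta=\eta/4$. The choice of $d$ gives $C\nu/d\le\delta$ and $C^4/d^2\le\delta$. Also $3\delta/(1-\delta)\le\eta$.

Since $\xi=0$, we have $z_s\le d$. Lemma 13 gives $z_j\le1$ for all cells. Hence $z_s\ge d-C\nu$ and $|(Bz)_j|\le C$.

A node of $F_j$ has excess $\xi-Cz_j+(Bz)_j$, plus $d/3$ if $j=u_0$ and plus $z_{\mathrm{rel}}$ if $j=v_0$. So (1) and (2) give
$$
\Lambda z_j=((Bz)_j)_+\quad\text{in layers }\ell\ge1,\tag{7}
$$
together with
$$
(\tfrac23\lambda d+C)z_{u_0}=\tfrac d3+(Bz)_{u_0},\qquad\Lambda z_{v_0}=(z_{\mathrm{rel}}+(Bz)_{v_0})_+,\qquad2\lambda z_{\mathrm{rel}}=z_s+z_{v_0}-2 .
$$

**The input.** The last three equations and $\nu\ge5$ give $|2\lambda z_{\mathrm{rel}}-d|\le C\nu+2$ and
$$
|2\lambda z_{u_0}-1|\le\frac{9C}{2d}\le\delta,\qquad\Big|2\lambda z_{v_0}-\frac1\lambda\Big|\le\frac{C\nu+2+3C}{d}\le2\delta .
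$$
Thus $z_{u_0}>0$ and $|y_0-1/\lambda|\le3\delta/(1-\delta)\le\eta$.

**Feedback is small.** Let $P_\ell$ be the largest value in layer $\ell$, with $P_\ell=0$ beyond the last layer. By (7), $P_\ell\le(C/\Lambda)\max\{P_{\ell-1},P_{\ell+1}\}$ for $\ell\ge1$. Since $C<\Lambda$, backward induction gives $P_\ell\le(C/\Lambda)P_{\ell-1}$. For $j$ in layer $\ell\ge1$, the difference $(Bz)_j-f_j$ involves only layer $\ell+1$. Therefore
$$
|\Lambda z_j-(f_j)_+|\le CP_{\ell+1}\le C^3\Lambda^{-2}P_{\ell-1}.\tag{8}
$$

**Forward induction.** We claim that in every layer $\ell$ we have $z_{u_\ell}>0$, $P_\ell\le Cz_{u_\ell}$, and $|y_h|\le2$ for all $h$. This holds in layer $0$. Assume it in layer $\ell-1$.

For the cells and gates of layer $\ell$, put $\tilde z_j=\Lambda z_j/z_{u_{\ell-1}}$ and $\pi_g=b_g+\sum_hw_{gh}y_h$. Then $|\pi_g|\le2W$. By (8), each of
$$
|\tilde z_{u_\ell}-1|,\qquad|\tilde z_{g^+}-(\pi_g)_+|,\qquad|\tilde z_{g^-}-(\pi_g-1)_+|
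$$
is at most $C^4/\Lambda^2\le\delta$. Hence $z_{u_\ell}>0$ and $P_\ell/z_{u_\ell}\le(2W+\delta)/(1-\delta)\le C$. Moreover,
$$
|y_g-\mathrm{clip}(\pi_g)|=\Big|\frac{\tilde z_{g^+}-\tilde z_{g^-}}{\tilde z_{u_\ell}}-\mathrm{clip}(\pi_g)\Big|\le\frac{3\delta}{1-\delta}\le\eta .
$$
This completes the induction and shows that $y$ is an $\eta$-run. ∎

### C.6 Proof of Lemma 15

Part (a) holds because one of $5-10x_i$ and $10x_i-5$ is non-positive.

For part (b), put $I_0=[0.2,0.4]$ and $I_1=[0.6,0.8]$. As $\alpha$ ranges over $J_0=[0.1,0.9]$, the number $\frac{1-\alpha}{1+\alpha}$ ranges over $[1/19,9/11]$, and $x_1$ stays within $2\eta$ of it. So $x_1(J_0)\supseteq[0.2,0.8]$.

Suppose that $x_i(J_{i-1})\supseteq[0.2,0.8]$ for a compact interval $J_{i-1}$. By continuity, $x_i$ maps some compact subinterval $J_i$ exactly onto $I_{\sigma_i}$. The function $\phi(x)=\mathrm{clip}(5x-1)-\mathrm{clip}(5x-3)$ takes the values $0$ and $1$ at the two ends of $I_{\sigma_i}$. If $i<m$, then $|x_{i+1}-\phi(x_i)|\le3\eta$, and so $x_{i+1}(J_i)\supseteq[0.2,0.8]$.

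Take any $\alpha_\sigma\in J_m$. There $x_i\in I_{\sigma_i}$ for every $i$, so every $\beta_i^{\sigma_i}$ is high. ∎

### C.7 Proof of Lemma 16

Fix one of the graphs and one of its outputs $T$. Let $z$ vanish outside $T$ and solve the linear equations $\lambda d_iz_i=e_i(z)$ for $i\in T$. By Lemma 2, $S(\alpha,\rho)=T$ exactly when $z_i>0$ on $T$ and $e_i(z)\le0$ elsewhere.

The matrix $(\lambda D-A)_{T,T}$ has positive determinant. By Cramer's rule, these conditions are determined by the signs of at most $n$ polynomials in $(\lambda,\mu)$ of degree at most $n$. So the signs of at most $nM\Sigma$ such polynomials determine the tuple of outputs.

By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $P\ge2$ real polynomials of degree at most $n$ in two variables have at most $(4\mathrm enP)^2$ sign patterns in $\{-,0,+\}^P$. Taking $P=nM\Sigma$ proves the lemma. ∎
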